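# Tight Bounds for Online Scheduling via Learned Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Lattanzi, Lavastida, Moseley and Vassilvitskii showed that predicted machine weights with error $\eta$ give an $O(\log\eta\,(\log\log m)^3)$-competitive algorithm for online makespan minimization. Li and Xian reduced the second factor to $O(\log\log m/\log\log\log m)$. Neither factor can now be improved on its own.

We show that the two losses need not be multiplied. With $K=\max\{1,\ln\eta\}$ and $L=\ln\ln m$, the optimal randomized competitive ratio for $1\le\eta\le m$ is
$$\Theta\left(K+\frac{L}{\ln(2+L/K)}\right).$$
The hidden constant is $1+o(1)$ when $K=o(L)$, and also when $K=\omega(L)$ and $K=o(\ln m)$. Replacing $L$ by $\ln m$ gives the optimal deterministic ratio. The algorithms do not know $\eta$, and they extend to unrelated machines. The main tool is an online rounding algorithm that is as accurate on $m$ machines as the Chernoff bound for independent rounding on only $(\ln m)^{1+o(1)}$ machines.

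## 1 Introduction

A scheduler that knows nothing about future jobs can be forced into poor decisions. In the restricted assignment problem, each arriving job must be placed at once on one of its feasible machines, and the best competitive ratio for the makespan on $m$ machines is $\Theta(\log m)$ [3]. Workloads tend to recur, however, so a scheduler often has some idea of which machines will be in demand.

Lattanzi et al. [9] captured this information by one predicted weight per machine. Their algorithm has two parts. The first turns weights with error $\eta$ into a fractional assignment and loses a factor $O(\log\eta)$. The second rounds that assignment online and loses a factor $O((\log\log m)^3)$. Li and Xian [10] improved the rounding loss to $O(\log\log m/\log\log\log m)$, matching a lower bound from [9]. Cohen and Panigrahi [6] showed that the fractional loss is also tight.

Throughout, we write
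$$K=\max\{1,\ln\eta\},\qquad L=\ln\ln m,\qquad g(\theta)=\frac{e^\theta-1}{\theta},\qquad \rho(K,B)=K+\frac{B}{\ln(2+B/K)}.$$
The results above compose to a ratio of $O(\min\{KL/\ln L,\ \log m\})$, which is the best bound we are aware of. We show that this product is not optimal, and we find the optimal ratio.

Our main technical result is a rounding theorem in which the dependence on $m$ is additive.

**Theorem 1.1.** (Theorem 5.1, specialized) *Let a fractional assignment on unrelated machines be revealed online. Suppose that it uses only sizes at most $1$ and has loads $F_i\le m$. There is a randomized online rounding algorithm such that, with high probability, the load of every machine $i$ is at most*
$$(1+o(1))\,\inf_{0<\theta\le L}\left\{g(\theta)\,(F_i+O(1))+\frac{L}{\theta}\right\}.$$

For independent rounding, the Chernoff bound gives this expression with $\ln m$ in place of $L$. If the fractional makespan is $F=O(1)$, Theorem 1.1 gives makespan $(1+o(1))L/\ln L$. This is the bound of [10] with the optimal leading constant. If $F=\omega(L)$, it gives $(1+o(1))F$, so the rounding is asymptotically lossless.

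We pair the rounding with a fractional algorithm that has a sharp constant, and with lower bounds in which $\eta$ and $m$ interact. This yields our main result. As in [9], the algorithm is given the target makespan $T$; see Section 2 for the model.

**Theorem 1.2.** (Main theorem) *Let $1\le\eta\le m$.*

1. *The optimal randomized competitive ratio with predictions of error at most $\eta$ is $\Theta(\rho(K,L))$. More precisely, it is*
$$(1+o(1))\frac{L}{\ln(L/K)}\ \text{ if }K=o(L),\qquad (1+o(1))\ln\eta\ \text{ if }K=\omega(L)\text{ and }K=o(\ln m).$$
2. *The optimal deterministic ratio is $\Theta(\rho(K,\ln m))$. It is $(1+o(1))\rho(K,\ln m)$ if $K=o(\ln m)$.*

*The algorithms work on unrelated machines, do not know $\eta$, and are $O(\log m)$-competitive for arbitrary predictions. The randomized upper bounds hold with high probability and in expectation. The lower bounds hold for restricted assignment, even when $\eta$ is known.*

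The table shows the improvement for randomized algorithms at several error levels.

| $\ln\eta$ | From [9, 10] | Optimal ratio |
|---|---|---|
| $O(1)$ | $O(L/\ln L)$ | $(1+o(1))\,L/\ln L$ |
| $\sqrt L$ | $O(L^{3/2}/\ln L)$ | $(2+o(1))\,L/\ln L$ |
| $L$ | $O(L^2/\ln L)$ | $\Theta(L)$ |
| $\sqrt{\ln m}$ | $O(\sqrt{\ln m}\cdot L/\ln L)$ | $(1+o(1))\sqrt{\ln m}$ |

In particular, the ratio is $o(\log m)$ exactly when $\eta=m^{o(1)}$.

### 1.1 Related Work

Proportional allocation by weights was studied for matchings by Agrawal, Zadimoghaddam and Mirrokni [1] and brought to scheduling in [9]. Li and Xian [10] extended it to unrelated machines with two parameters per machine. Cohen and Panigrahi [6] showed that one parameter suffices. Dinitz et al. [7] studied portfolios of weight predictions. The results of [6, 7] on load balancing concern fractional assignments.

The closest work is on rounding, in [9, 10], and we keep its outline: try a random assignment, show that the jobs left over form small components, and schedule these deterministically. This outline goes back to Beck's algorithmic local lemma [5] and to shattering in distributed computing [4]. Our freezing rule is in the style of Beck. From Li and Xian we also take the initial sampling step and the use of an exponential potential for deterministic rounding. Splitting machines into blocks is in the spirit of Shmoys and Tardos [12], and averaging exponential supermartingales is the method of mixtures [11]. The main new ingredient is the adaptive sparsification of Section 5.3.

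Our lower bounds use the tree instance of [9] and the nested instance of Azar, Naor and Rom [3], with weights and parameters chosen as functions of $\eta$. An $\Omega(\log\eta)$ bound appears in [6].

## 2 Preliminaries

### 2.1 Problem Definition and Notation

There are $m$ machines. An arriving job $j$ reveals its sizes $p_{ij}\in(0,\infty]$ and must be assigned irrevocably. In restricted assignment, $p_{ij}=p_j$ on a set $N(j)$ of machines and $p_{ij}=\infty$ elsewhere. The adversary is oblivious, and $\mathrm{OPT}$ is the optimal offline makespan.

A fractional assignment $x$ gives each job a distribution $x_j=(x_{ij})_i$ over the machines. The *fractional load* of machine $i$ is $\sum_jp_{ij}x_{ij}$, and its *mass* is $\sum_jx_{ij}$. The *support graph* $G(x)$ joins $i$ and $j$ when $x_{ij}>0$. A vertex set $S$ is *connected* if it induces a connected subgraph. We write $\deg(S)$ for the sum of the degrees of its vertices in the whole graph.

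Our algorithms have an integer parameter $b$ with $L\le b\le\ln m$. We assume that $m$, and hence $b$, exceeds a sufficiently large constant. All implicit constants are absolute. Since $g(\theta)=\int_0^1e^{\theta u}\,du$, we have
$$g(\theta)\ge1,\qquad g(\theta+t)\le e^tg(\theta)\ \text{ for }t\ge0,\qquad g(\theta)\le1+\theta\ \text{ for }\theta\le1.\tag{2.1}$$

**Technical Assumptions.** As in the body of [9], the algorithm receives a target makespan $T\ge\mathrm{OPT}$, and ratios are measured against $T$. We scale so that $T=1$. Our lower bounds have $T=\mathrm{OPT}$. Up to constant factors, only the fractional algorithm needs to know $T$ (Appendix C). We make no assumption on the number of jobs or on how small they are.

### 2.2 Predictions

A vector $w$ of positive weights defines the fractional assignment
$$x_{ij}(w)=\frac{a_{ij}w_i}{\sum_ka_{kj}w_k}.$$
In restricted assignment, $a_{ij}$ is the indicator of $i\in N(j)$. For unrelated machines, [6, 10] use rules of this form with other coefficients. We allow any coefficients $a_{ij}\ge0$, not all zero for a given job, that are known when job $j$ arrives and vanish when $p_{ij}>T$.

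The weights $w$ are *good* if $x(w)$ has fractional makespan at most $T$. In restricted assignment, good weights exist for every $T>\mathrm{OPT}$ [1, 9]. A prediction $\hat w$ has *error at most $\eta$* if some good $w$ satisfies $w_i\le\hat w_i\le\eta w_i$ for all $i$. This is the error measure of [9].

## 3 A Fractional Algorithm via Discounted Weights

The fractional algorithm of [9] halves a machine's weight whenever that machine has received too much load. A smooth version of this rule has leading constant one.

**Algorithm 1** (Discounted weights)

1. Set $c=1-2/b$, and set $F_i=0$ for all $i$.
2. Cut each arriving job $j$ into $b$ equal pieces.
3. For each piece in turn, set $v_i=\hat w_ie^{-cF_i}$ and allocate the piece according to $x_j(v)$. Add $p_{ij}x_{ij}(v)/b$ to each $F_i$.

**Theorem 3.1.** *If $\hat w$ has error at most $\eta$, then Algorithm 1 has fractional makespan at most $(\ln\eta+\ln b)/(1-2/b)$. It uses only sizes at most $1$.*

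*Proof.* The claim about sizes follows from the condition on $a_{ij}$. Let $w$ witness the error, and put $U_i=w_i/v_i=e^{cF_i}w_i/\hat w_i$. Each $U_i$ starts at most $1$ and never decreases. Let $U^*$ be the largest final value.

At all times $v_k\ge w_k/U^*$ for every $k$, so $x_{ij}(v)\le x_{ij}(w)\,U^*/U_i$. One piece increases $F_i$ by $\delta=p_{ij}x_{ij}(v)/b\le1/b$. It therefore increases $U_i$ by
$$U_i(e^{c\delta}-1)\le U_i\,\delta\,(c+\delta)\le\Big(1-\frac1b\Big)U^*\,\frac{p_{ij}x_{ij}(w)}{b}.$$
Summing over the pieces and using that $w$ is good, we get $U^*\le1+(1-1/b)U^*$. Thus $U^*\le b$, and $e^{cF_i}\le\eta b$ for every $i$. ∎

## 4 Rounding Algorithm Overview

A deterministic greedy rule rounds any assignment on $n$ machines to loads of about $g(\theta)F_i+(\ln n)/\theta$. We arrange to use this rule only on components with $n=(\ln m)^{1+o(1)}$ machines.

**Freezing.** Most jobs are rounded independently. A machine that gets too far ahead of its fractional load is *frozen*, and later jobs adjacent to it are *deferred* to the greedy rule. A job is deferred before it makes a random choice. Its fractional load is therefore charged only once, which preserves the coefficient of $F_i$.

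**Sparsity.** To keep the components small, the freezing probability must be polynomially small in the degree of the support graph. Sampling reduces the degree to $\operatorname{poly}(\ln m)$. That would give an additive term $O(L)/\theta$, but with a large constant. For the constant $1$ we want degree $\operatorname{poly}(L)$. With so few samples, however, some of the $m$ machines will be overloaded.

We therefore give each machine its own sampling resolution, and double it whenever that machine has been oversampled. A few machines end with a large resolution, but the resolutions have jointly exponential tails. As a result, every connected set of at least $\ln m$ vertices has *average* degree $\operatorname{poly}(L)$. We show that this is enough for shattering.

**Job sizes.** The argument needs machines of bounded mass and sizes that are not too small. A deterministic transformation provides both.

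## 5 Online Rounding Algorithm & Analysis

**Theorem 5.1.** *Let $b$ be an integer with $L\le b\le\ln m$. Let $x$ be a fractional assignment revealed online, with loads $F_i\le m$ and with $p_{ij}\le1$ whenever $x_{ij}>0$. There is a randomized online rounding algorithm whose loads $A_i$ satisfy, with probability at least $1-m^{-4}$,*
$$A_i\le\big(1+O(1/b)\big)\,g(\theta)\,\big(F_i+O(1)\big)+\frac{L+O(\ln b)}{\theta}\tag{5.1}$$
*for all machines $i$ and all $\theta\in(0,b]$.*

Theorem 1.1 is the case $b=\lceil L\rceil+1$. Taking $b=\lfloor\ln m\rfloor$ and $\theta=\sqrt{L/F_i}$ instead gives $A_i\le F_i+O(\sqrt{F_iL})$ whenever $L\le F_i\le\ln^2m$.

Let $\mathcal T=\{1/b,2/b,\dots,b\}$, a set of $b^2$ values. It suffices to prove (5.1) for $\theta\in\mathcal T$. Indeed, by (2.1), rounding $\theta$ up to $\mathcal T$ increases $g(\theta)$ by a factor of at most $e^{1/b}$, and it does not increase $1/\theta$.

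### 5.1 A Potential and a Greedy Rule

Consider any procedure that rounds a sequence of jobs with distributions $y_j$ and with sizes at most $1$ on their supports. Let $A_i$ and $Y_i$ be the integral and fractional loads of the jobs that this procedure has handled so far. Its *potential* on machine $i$ is
$$\Phi_i=\frac1{b^2}\sum_{\theta\in\mathcal T}\exp\big(\theta A_i-(e^\theta-1)Y_i\big).$$
Initially $\Phi_i=1$. Keeping a single term of the sum shows that
$$A_i\le g(\theta)Y_i+\frac{\ln(b^2\Phi_i)}{\theta}\qquad\text{for all }\theta\in\mathcal T.\tag{5.2}$$

**Lemma 5.2.** *If the next job $j$ is assigned to a machine drawn from $y_j$, then for every set $S$ of machines, $\prod_{i\in S}\Phi_i$ does not increase in expectation.*

*Proof.* Expand the product into terms indexed by $(\theta_i)_{i\in S}$. In expectation, each term is multiplied by
$$\Big(1+\sum_{i\in S}y_{ij}(e^{\theta_ip_{ij}}-1)\Big)\exp\Big(-\sum_{i\in S}y_{ij}p_{ij}(e^{\theta_i}-1)\Big).$$
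This is at most $1$, because $e^{\theta p}-1\le p(e^\theta-1)$ for $p\in[0,1]$. ∎

The procedure GREEDY assigns each job to the machine in its support that minimizes the resulting value of $\sum_i\Phi_i$.

**Lemma 5.3.** *Consider the final support graph of the jobs given to GREEDY. If the component of machine $i$ has at most $n$ machines, then $A_i\le g(\theta)Y_i+\ln(b^2n)/\theta$ for all $\theta\in\mathcal T$.*

*Proof.* By Lemma 5.2 for singletons, some choice does not increase $\sum_i\Phi_i$. A job changes potentials only in its own component. Hence the sum of the potentials over each component never increases, and $\Phi_i\le n$. Now apply (5.2). ∎

### 5.2 Instance Transformation

Call an instance with its fractional assignment *regular* if the following hold:

- it has at most $m^5$ jobs and machines in total;
- every machine has mass at most $2b^5$;
- $b^{-2}\le p_{ij}\le1$ whenever $x_{ij}>0$.

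Here $m$, $L$ and $b$ keep their original values. The machines of a regular instance may be created online.

**Lemma 5.4.** *It suffices to prove the conclusion of Theorem 5.1 for regular instances.*

*Proof.* Call job $j$ *tiny* if $x_j$ puts probability at least $1-1/b$ on machines with $p_{ij}\le1/m$. Condition each tiny job on those machines, multiply its sizes by $m$, and give it to a separate copy of GREEDY. By Lemma 5.3 with $\theta=1/b$ and $n=m$, the load of the tiny jobs on any machine is at most $1+O(1/b)$ times their original fractional load, plus $b\ln(b^2m)/m\le1$.

Every other job contributes more than $1/(bm)$ to $\sum_iF_i\le m^2$. So there are at most $bm^3$ such jobs. For these jobs, say that a pair $(i,j)$ with $x_{ij}>0$ has *class* $k\ge0$ if $b^{-2k-2}<p_{ij}\le b^{-2k}$.

Group the class $k$ pairs of machine $i$ into consecutive *blocks*, closing a block as soon as its mass reaches $b^5$. Each block becomes a new machine, on which job $j$ has fraction $x_{ij}$ and size $b^{2k}p_{ij}$. There are at most $bm^4$ blocks, so the new instance is regular. It is built online and deterministically.

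Suppose that (5.1) holds for every block $v$ in these rescaled sizes. Taking $\theta=1/b$ and using $L\le b$ gives
$$A_v\le(1+O(1/b))F_v+O(b^2).$$
Fix an original machine $i$ and a value $\theta$. The blocks of $i$ are of three kinds.

- A closed block has $F_v\ge b^3$, so $A_v\le(1+O(1/b))F_v$.
- There is at most one open block of each class $k\ge1$. In the original sizes, their additive terms total $\sum_{k\ge1}b^{-2k}\,O(b^2)=O(1)$.
- There is at most one open block of class $0$. For this block we use (5.1) with the given $\theta$.

Adding these bounds to the bound for tiny jobs, and using $g(\theta)\ge1$, gives (5.1) for machine $i$. ∎

For the rest of Section 5, the instance is regular.

### 5.3 Sparsifying the Support

Put $\Delta=b^{16}$ and $s=\lceil\ln m\rceil$. Call a graph *sparse* if $\deg(S)\le\Delta(|S|+s)$ for every connected set $S$.

**Lemma 5.5.** *A regular assignment $x$ can be converted online into a fractional assignment $y$ whose support is contained in that of $x$, with the following guarantee. With probability at least $1-4m^{-5}$, the graph $G(y)$ is sparse and every machine $i$ has load at most $(1+O(1/b))F_i+O(1)$ under $y$.*

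We will use a standard counting argument twice.

**Claim 5.6.** *Let $W\ge k$ be integers. Suppose that every connected set of at most $k$ vertices has $\deg(S)\le W$. Then each vertex lies in at most $(eW/k)^k$ such sets.*

*Proof.* Run a breadth-first search of $S$ from the given vertex. Scan the full adjacency list of each reached vertex in a fixed order. At most $W$ entries are scanned. The $|S|-1$ positions at which a new vertex of $S$ is reached determine $S$. So the number of sets is at most $\sum_{r\le k}\binom Wr\le(eW/k)^k$. ∎

#### 5.3.1 Initial Sampling

Let $D=\lceil50b^5\ln m\rceil$. Each job draws $D$ independent machines from $x_j$, and $x'_j$ is their empirical distribution. Write $F'_i$ for the loads under $x'$.

Apply Theorem A.1 with $a\le1/D$ and $v\le2b^5/D$. The mass of a fixed machine grows by more than $1$ with probability at most $\exp(-D/(5b^5))\le m^{-10}$, and the same holds for its load. Hence, with probability at least $1-2m^{-5}$, every machine satisfies
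$$F'_i\le F_i+1\le2b^5+1\qquad\text{and}\qquad\sum_jx'_{ij}\le3b^5.\tag{5.3}$$
In that case $G(x')$ has maximum degree at most $3b^5D\le(\ln m)^{12}\le e^{12b}$. Later steps use fresh randomness and do not affect $x'$. We may therefore fix an $x'$ that satisfies (5.3).

#### 5.3.2 Adaptive Resolutions

**Algorithm 2** (Adaptive sparsification). Each machine $i$ has a *level* $\ell_i$ and a counter $Z_i$, both initially $0$. Its *resolution* is $d_i=2^{\ell_i}b^3$. When job $j$ arrives:

1. Independently for each $i$, round $x'_{ij}$ up or down to a multiple $z_{ij}$ of $1/d_i$, so that $\mathbb E[z_{ij}]=x'_{ij}$.
2. Accept the outcome if $\sum_iz_{ij}\ge1-1/b$ and $|\{i:z_{ij}>0\}|\le b\sum_id_ix'_{ij}$. Otherwise repeat step 1.
3. Output $y_{ij}=z_{ij}/\sum_kz_{kj}$.
4. For each $i$, add $p_{ij}\big(z_{ij}-(1+4/b)x'_{ij}\big)$ to $Z_i$. If now $Z_i\ge1/b$, increase $\ell_i$ by one and reset $Z_i$ to $0$.

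In one trial, $\operatorname{Var}(z_{ij})\le x'_{ij}/d_i\le x'_{ij}/b^3$. By Chebyshev's inequality, the first test in step 2 fails with probability at most $1/b$. By Markov's inequality, so does the second, since $\Pr[z_{ij}>0]\le d_ix'_{ij}$. Each trial is therefore accepted with probability at least $1-2/b$.

**Claim 5.7.** *Let $U$ be a set of machines, and let $k_i\ge0$ be integers. The probability that every $i\in U$ ends above level $k_i$ is at most $\prod_{i\in U}\exp(-2^{k_i}b)$.*

*Proof.* Let $Z_i^*$ be the running sum of the amounts added to $Z_i$ while $i$ is at level $k_i$. We show that
$$M=\exp\Big(\sum_{i\in U}2^{k_i}b^2Z_i^*\Big)$$
is a supermartingale.

Fix the history before job $j$. Let $U'$ consist of the $i\in U$ that are currently at level $k_i$, and put
$$X=\sum_{i\in U'}\frac{p_{ij}}b\,d_iz_{ij},\qquad\mu=\sum_{i\in U'}\frac{p_{ij}}b\,d_ix'_{ij}.$$
The job multiplies $M$ by $\exp(X-(1+4/b)\mu)$.

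In a single trial, the variables $d_iz_{ij}$ are independent. Each is a sum of independent, possibly constant, Bernoulli variables with total mean $d_ix'_{ij}$. Hence
$$\mathbb E[e^X]\le\exp\Big(\sum_{i\in U'}d_ix'_{ij}(e^{p_{ij}/b}-1)\Big)\le e^{(1+1/b)\mu}.$$
Let $\pi\ge1-2/b$ be the acceptance probability. Since $e^X-1\ge0$, we get
$$\mathbb E[e^X\mid\text{accept}]\le1+\frac{e^{(1+1/b)\mu}-1}{\pi}\le e^{(1+1/b)\mu/\pi}\le e^{(1+4/b)\mu}.$$
The middle step is Bernoulli's inequality, and the last step uses $b\ge8$. Thus the final value of $M$ has expectation at most $1$.

If $i$ leaves level $k_i$, then $Z_i^*\ge1/b$ from that time on. Markov's inequality for $M$ finishes the proof. ∎

Let $r_i$ be the final value of $2^{\ell_i}$.

**Claim 5.8.** *For any fixed numbers $u_i\in[0,b/4]$, we have $\mathbb E\exp(\sum_iu_ir_i)\le\exp(2\sum_iu_i)$.*

*Proof.* Let $I_{ik}$ indicate that machine $i$ ends above level $k$. Then
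$$e^{u_ir_i}\le e^{u_i}\Big(1+\sum_{k\ge0}I_{ik}\big(e^{2^{k+1}u_i}-1\big)\Big).$$
Multiply over $i$ and expand. Every term has a nonnegative coefficient and at most one indicator per machine. By Claim 5.7, the expectation is at most
$$\prod_ie^{u_i}\Big(1+\sum_{k\ge0}e^{-2^kb}\big(e^{2^{k+1}u_i}-1\big)\Big).$$
Using $e^t-1\le te^t$ and $u_i\le b/4$, the inner sum is at most $u_i\sum_{k\ge0}2^{k+1}e^{-2^kb/2}\le u_i$. ∎

*Proof of Lemma 5.5.* We first bound the loads. Claim 5.8 for a single machine, with $u_i=b/4$, gives
$$\Pr[r_i\ge2+40(\ln m)/b]\le m^{-10}.$$
So with probability at least $1-m^{-5}$, every machine has $r_i\le\ln m$ and visits at most $1+\log_2\ln m\le2b$ levels. Assume this event.

One job adds at most $1/d_i\le1/b$ to a counter. The amounts added at any one level therefore total at most $2/b$. Summing over the levels and using (5.3),
$$\sum_jp_{ij}z_{ij}\le(1+4/b)F'_i+4\le3b^5.\tag{5.4}$$
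Since $y_{ij}\le z_{ij}/(1-1/b)$, the load bound follows.

We next bound the degrees in $G(y)$. Every edge at machine $i$ has $p_{ij}z_{ij}\ge b^{-2}/(b^3r_i)$, so (5.4) gives $\deg(i)\le3b^{10}r_i$. Levels never decrease, so step 2 gives $\deg(j)\le b^4\sum_ix'_{ij}r_i$ for each job $j$. Therefore every vertex set $S$ satisfies
$$\deg(S)\le3b^{10}\sum_ic_ir_i,\qquad\text{where }c_i=\mathbf 1[i\in S]+\sum_{\text{jobs }j\in S}x'_{ij}.$$
The numbers $c_i$ depend only on $S$ and $x'$. They satisfy $c_i\le4b^5$ and $\sum_ic_i=|S|$. Apply Claim 5.8 with $u_i=c_i/(16b^4)$. For every $t>0$, it gives the unconditional bound
$$\Pr\Big[\sum_ic_ir_i\ge2|S|+16b^4t\Big]\le e^{-t}.$$

Take $t=14b|S|+10\ln m$. By Claim 5.6, the fixed graph $G(x')$ has at most $m^5e^{13bk}$ connected sets of size $k$. The union bound over all of its connected sets thus costs at most $m^{-5}\sum_{k\ge1}e^{-bk}\le m^{-5}$.

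Every connected set of $G(y)$ is connected in $G(x')$. Outside the failure events, each such set has
$$\deg(S)\le3b^{10}\big(2|S|+224b^5|S|+160b^4\ln m\big)\le\Delta(|S|+s).$$
Together with (5.3), the failure probabilities sum to at most $4m^{-5}$. ∎

### 5.4 Rounding a Sparse Assignment

Put $Q=e^{10}(8\Delta)^4$.

**Algorithm 3** (Freeze and defer). Keep potentials $\Phi_i$ for the randomly assigned jobs only. Call machine $i$ *frozen* if $\Phi_i\ge Q$. When job $j$ arrives:

1. If the support of $y_j$ contains a frozen machine, *defer* $j$ to a copy of GREEDY, which keeps its own potentials.
2. Otherwise assign $j$ to a machine drawn from $y_j$, and update the $\Phi_i$.

The potential of a frozen machine never changes again, so the machine stays frozen. Let $H$ be the final support graph of the deferred jobs.

**Lemma 5.9.** *Fix $y$ with $G(y)$ sparse. With probability at least $1-m^{-5}$, every component of $H$ has at most $10\Delta^2s$ machines.*

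*Proof.* By Lemma 5.2, the product of the potentials of any fixed set of machines is a supermartingale. So any $s$ given machines all freeze with probability at most $Q^{-s}$.

A connected set of $G(y)$ with at most $4s$ vertices has $\deg(S)\le5\Delta s$. By Claim 5.6, there are at most $m^5(4\Delta)^{4s}$ such sets. The probability that one of them contains $s$ frozen machines is at most
$$m^5(4\Delta)^{4s}\,2^{4s}\,Q^{-s}=m^5e^{-10s}\le m^{-5}.$$
Assume that none does. Let $C$ be a component of $H$ that contains a job. Every job of $C$ has a frozen neighbor.

Let $P$ be a nonempty proper subset of the frozen machines of $C$. We claim that some frozen machine outside $P$ is within distance $4$ of $P$ in $H$. Take a shortest path $i_0,j_1,i_1,j_2,\dots$ from $P$ to a frozen machine outside $P$, and suppose that its length is at least $6$. Let $f$ be a frozen neighbor of $j_2$. If $f\in P$, then starting from $f$ shortens the path. If $f\notin P$, then ending at $f$ shortens it. This proves the claim.

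Starting from one frozen machine, we can therefore collect the frozen machines of $C$ one at a time, adding at most four vertices per step and staying connected. If $C$ had $s$ frozen machines, this would produce a set of the kind we excluded. Hence all frozen machines of $C$ lie in a connected set $S$ with $|S|\le4s$.

Every job of $C$ is adjacent to $S$, so $C$ has at most $\deg(S)\le5\Delta s$ jobs. Adding them to $S$ gives a connected set $S'$ with $|S'|\le9\Delta s$. Every machine of $C$ is adjacent to a job in $S'$. Thus $C$ has at most $\deg(S')\le10\Delta^2s$ machines. ∎

*Proof of Theorem 5.1.* By Lemma 5.4, we may assume that the instance is regular. Produce $y$ by Lemma 5.5 and feed it to Algorithm 3. That algorithm does not affect $y$, so we may condition on $y$. The conclusions of Lemmas 5.5 and 5.9 then both hold with probability at least $1-5m^{-5}\ge1-m^{-4}$.

Fix a machine $i$ and $\theta\in\mathcal T$. Use superscripts $\mathrm r$ and $\mathrm d$ for the loads of the randomly assigned jobs and the deferred jobs. Just before the last randomly assigned job adjacent to $i$, if there is one, we had $\Phi_i<Q$. That job has size at most $1$. By (5.2) and Lemma 5.3,
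$$A_i^{\mathrm r}\le g(\theta)Y_i^{\mathrm r}+\frac{\ln(b^2Q)}\theta+1,\qquad A_i^{\mathrm d}\le g(\theta)Y_i^{\mathrm d}+\frac{\ln(10b^2\Delta^2s)}\theta.$$
The two logarithms sum to $L+O(\ln b)$. Moreover, $Y_i^{\mathrm r}+Y_i^{\mathrm d}$ is the load of $i$ under $y$, which is at most $(1+O(1/b))F_i+O(1)$. Adding the two bounds gives (5.1). ∎

## 6 Lower Bounds

**Theorem 6.1.** *Let $1\le\eta\le m$. Consider restricted assignment instances with $T=\mathrm{OPT}=1$ for which the all-ones prediction has error at most $\eta$.*

*(a) Every deterministic algorithm has makespan at least $\lfloor B/\ln(3+B/K)\rfloor$ on some such instance, where $B=\ln(m-1)$.*

*(b) Every randomized algorithm has makespan at least $\lfloor L/\ln(3+L/K)\rfloor$ with probability $1-o(1)$ on some such instance.*

*(c) Every randomized algorithm has expected makespan at least $\ln\eta\,\big/\big(1+\frac{\ln\eta}{\ln(m-1)}\big)^2$ on some such instance.*

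In each construction, one machine is reserved for a single unit job that can run nowhere else. This ensures $\mathrm{OPT}\ge1$. The reserved machine and any unused machines get weights in the same range as the others.

### 6.1 Deterministic Lower Bound

Given a large number $B$, set
$$\lambda=\lceil B/K\rceil+2,\qquad h=\lfloor B/\ln\lambda\rfloor,\qquad n=\lambda^h.$$
Then $3\le\lambda\le3+B/K$, $1\le h\le B$ and $n\le e^B$.

A *tree instance* starts with $n$ active machines and has $h$ rounds. In each round, the active machines are partitioned into groups of size $\lambda$. For each group, one unit job arrives that is feasible exactly on that group. One machine of each group, its *survivor*, stays active.

**Lemma 6.2.** *For every choice of survivors, the tree instance has optimal makespan $1$, and the all-ones prediction has error at most $\eta$.*

*Proof.* Assigning each job to a non-survivor of its group gives makespan $1$.

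Let $q=\eta^{-1/h}$. Give weight $q^k$ to each machine whose last round is $k$. These weights are within a factor $\eta$ of each other. A job of round $t$ has at least $\lambda-1$ machines of weight $q^t$. So it sends at most $q^{k-t}/(\lambda-1)$ to a machine whose last round is $k\ge t$. Every fractional load is therefore at most
$$\frac1{\lambda-1}\sum_{u=0}^{h-1}q^u\le\frac{1+h/K}{\lambda-1}\le1.$$
For the first inequality, bound the sum by $h$ if $\ln\eta\le1$, and by $1/(1-q)\le1+h/\ln\eta$ otherwise. Thus the weights are good. ∎

For part (a), take $B=\ln(m-1)$, and let each survivor be the machine that the algorithm chose. The last survivor has load $h\ge\lfloor B/\ln(3+B/K)\rfloor$.

### 6.2 Randomized Lower Bound for Small Errors

Take $B=L$, so that $n\le\ln m$. Present $\lfloor(m-1)/n\rfloor$ tree instances on disjoint sets of machines. Choose every survivor independently and uniformly from its group. This distribution does not depend on the algorithm.

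When a job is assigned, the input so far is independent of its survivor. So, conditioned on everything earlier, the survivor equals the algorithm's choice with probability $1/\lambda$. One tree has $(n-1)/(\lambda-1)$ jobs. Conditioned on the earlier trees, all of its survivors agree with the algorithm with probability
$$\lambda^{-(n-1)/(\lambda-1)}\ge2^{-n}\ge m^{-\ln2}.$$
There are at least $\lfloor(m-1)/\ln m\rfloor$ trees, so with probability $1-o(1)$ this happens in one of them. That tree has a machine of load $h$. Averaging over the distribution gives a fixed instance, which proves (b).

**Remark 6.3.** Replace $K$ by any $F\ge1$ in this construction. The uniform fractional assignment on the trees then has makespan at most $h/\lambda\le F$, and it reveals nothing about the survivors. Makespan $F$ can also be forced on a single machine. By Lemma B.1, the makespan guaranteed by Theorem 1.1 is therefore optimal up to a constant for all $1\le F\le m$. It is optimal up to $1+o(1)$ when $F/L$ tends to $0$ or $\infty$.

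### 6.3 Randomized Lower Bound for Large Errors

Part (c) is trivial for $\eta=1$. Otherwise, let
$$n=m-1,\qquad\alpha=\frac{\ln\eta}{\ln n},\qquad\sigma=\frac{\alpha}{(1+\alpha)^2}.$$
Give $n$ machines the hidden labels $1,\dots,n$ in uniformly random order. For $t=n,n-1,\dots,1$, release a job of size $\sigma$ that is feasible on the labels $1,\dots,t$. Assigning job $t$ to label $t$ gives loads $\sigma\le1$.

Give label $k$ the weight $k^\alpha\in[1,\eta]$. Since $\sum_{u\le t}u^\alpha\ge t^{1+\alpha}/(1+\alpha)$, the fractional load of label $k$ is at most
$$\sigma(1+\alpha)\,k^\alpha\sum_{t\ge k}t^{-1-\alpha}\le\sigma(1+\alpha)\Big(\frac1k+\frac1\alpha\Big)\le1.$$
So these weights are good, and the all-ones prediction has error at most $\eta$.

When job $t$ arrives, label $1$ is uniformly distributed over its $t$ feasible machines, given the history. The expected load of label $1$ is thus
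$$\sigma\sum_{t=1}^n\frac1t\ge\sigma\ln n=\frac{\ln\eta}{(1+\alpha)^2}.$$
Averaging over the labels gives a fixed instance. This completes the proof of Theorem 6.1. ∎

Appendix B combines Theorems 3.1, 5.1 and 6.1 to prove Theorem 1.2.

## 7 Conclusion

We determined the competitive ratio of online scheduling with learned weights, up to constant factors, for every prediction error. For randomized algorithms we also found the leading constant outside two ranges, $\ln\eta=\Theta(\ln\ln m)$ and $\ln\eta=\Omega(\ln m)$. The constant in those ranges remains open. It would also be interesting to know whether the sharp constants can be reached when the target makespan is not given.

## A Results Used Without Proof

**Theorem A.1.** (Bernstein; see [8]) *Let $X=\sum_ta_tX_t$, where the $X_t$ are independent Bernoulli variables and $0\le a_t\le a$. Put $v=\sum_ta_t^2\,\mathbb E[X_t]$. Then for every $\delta>0$,*
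$$\Pr[X>\mathbb E[X]+\delta]\le\exp\Big(-\frac{\delta^2}{2v+2a\delta/3}\Big).$$

**Theorem A.2.** (Aspnes et al. [2]) *Online makespan minimization on $m$ unrelated machines has a deterministic $O(\log m)$-competitive algorithm.*

## B Proof of the Main Theorem

**Lemma B.1.** *For $F\ge1$ and $B\ge2$, there is a $\theta\in(0,\ln(1+B)]$ with $g(\theta)F+B/\theta=O(\rho(F,B))$. If $F/B$ tends to $0$ or $\infty$, the bound improves to $(1+o(1))\rho(F,B)$.*

*Proof.* Put $r=B/F\le B$.

- If $r\le1$, take $\theta=\sqrt r$. By (2.1), the value is at most $F(1+2\sqrt r)$.
- If $r>1$, take $\theta=\ln(1+r)$. The value is $2B/\ln(1+r)$.
- If $r\to\infty$, take $\theta=\ln r-\ln\ln r$ instead. Then $g(\theta)F\le B/(\theta\ln r)$, so the value is $(1+o(1))B/\ln r$. ∎

*Proof of Theorem 1.2.* Take $b=\lceil L\rceil+1$ and run Algorithm 1. The randomized algorithm rounds its output by Theorem 5.1; in this case put $B=L$. The deterministic algorithm rounds it by GREEDY; in this case put $B=\ln m$.

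In either case, if the integral makespan ever exceeds $3\ln m$, send all remaining jobs to the algorithm of Theorem A.2. The makespan is then $O(\log m)$ for every prediction and every outcome of the random choices.

Suppose that the error is at most $\eta\le m$, and first ignore this switch. Put $K'=K+2\ln b$. By Theorem 3.1, the fractional loads satisfy $F_i+O(1)\le(1+o(1))K'$. Apply Theorem 5.1 in the randomized case. Apply Lemma 5.3 with $n=m$, together with (2.1), in the deterministic case. The makespan is at most
$$(1+o(1))\big(g(\theta)K'+B/\theta\big)\qquad\text{for all }\theta\in(0,b].$$
In the randomized case this holds with probability at least $1-m^{-4}$. At $\theta=1$ the bound is at most $(e+o(1))\ln m$, so the switch does not occur when the bound holds. The failure event adds only $O(m^{-4}\log m)$ to the expected makespan.

Since $\ln(1+B)\le b$, Lemma B.1 gives the claimed upper bounds with $\rho(K',B)$ in place of $\rho(K,B)$. These two quantities agree up to a factor $1+o(1)$. Indeed, if $K\ge\ln^2B$, then $K'=(1+o(1))K$. Otherwise both quantities are $(1+o(1))B/\ln B$. Note also that
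$$\rho(K,B)=(1+o(1))\frac{B}{\ln(B/K)}\ \text{ if }K=o(B),\qquad\rho(K,B)=(1+o(1))K\ \text{ if }K=\omega(B).$$

For the lower bounds, Theorem 6.1(c) and the trivial bound of $1$ give $\Omega(K)$. They give $(1-o(1))K$ when $K=o(\ln m)$. Parts (a) and (b) give $\Omega(B/\ln(2+B/K))$ for the respective values of $B$. They give $(1-o(1))B/\ln(B/K)$ when $K=o(B)$. The larger of these two lower bounds matches the upper bound in every case claimed. ∎

## C Rounding Without a Known Scale

At the cost of a constant factor, the rounding needs no advance bound on the sizes or the loads. It can therefore follow any fractional algorithm, including one that guesses $T$.

**Corollary C.1.** *Let a fractional assignment be revealed online. Let $F$ be its makespan and $p$ the largest size in its support, both unknown in advance. It can be rounded online to makespan $O\big(p\,\rho(1+F/p,\,L)\big)$ with probability at least $1-m^{-3}$.*

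*Proof.* Put a job in group $k\in\mathbb Z$ if the largest size in its support lies in $(2^{k-1},2^k]$. Round each group separately by Theorem 5.1, in units of $2^k$ and with $b=\lceil L\rceil+1$. If the integral makespan of a group exceeds $2^k\ln m$, give the rest of that group to its own copy of GREEDY.

Let $F_i^k$ be the fractional load of group $k$ on machine $i$. By Lemma 5.3 with $\theta=1$, the group always adds at most $2F_i^k+O(2^k\ln m)$ to machine $i$. Fix a large constant $C$. The groups with $2^k\ln m\le C(F+p)$ then add $O(F+p)$ in total.

Every other nonempty group has $p/\ln m<2^k<2p$, so there are $O(L)$ of them. Each has fractional makespan below $2^k(\ln m)/C$. With probability at least $1-m^{-3}$, the bound (5.1) holds for all of these groups. Taking $\theta=1$ shows that none of them switches to GREEDY, provided $C$ is large enough. Summing (5.1) over these groups gives load $O(g(\theta)(F+p)+pL/\theta)$ for every $\theta\in(0,b]$. Lemma B.1 completes the proof. ∎
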